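# The Optimal Perplexity Ratio of Multi-Token Joint Decoding with an Auxiliary Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-token joint decoding (MTJD) lets a large language model (LLM) emit its most likely block of tokens at each step, but finding that block is expensive. Qin et al. (2025) approximate MTJD with an auxiliary model whose log-probabilities are within $U$ of the target's, and they bound the resulting perplexity ratio. Their bound exceeds $e^U$ at every beam width. We determine the best ratio attainable under the same closeness assumption. For any fixed number of target calls, we give a formula for the optimal ratio in terms of $U$, the size of a call and the perplexity of the best block. A deterministic decoder meets it, with a guarantee that holds at every context and block length. No randomized adaptive decoder does better as blocks grow, over sufficiently large vocabularies. With one call per iteration the formula is explicit, and the ratio is exactly $1$ once the beam width reaches a fixed power of the best block's inverse probability. We find the smallest such power for every number of calls.

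## 1 Introduction

An autoregressive LLM normally spends one forward pass on each token. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) lowers this cost by letting a small model propose tokens that the large model checks in parallel. It preserves the target distribution, and so leaves the likelihood of the output unchanged.

Qin et al. (2025) use the small model to raise that likelihood as well. Their multi-token assisted decoding (MTAD) imitates MTJD with one target call per iteration, and their main theorem bounds the perplexity ratio between the two. The bound charges for the acceptance threshold, the entropy of the target and the mismatch between the models. It leaves open which of these charges are necessary, and whether a wider draft tree or a second call can remove the mismatch term.

This paper answers both questions. Its contributions are:

1. **The optimal ratio.** We characterize the minimax perplexity ratio for every mismatch, every fixed number of calls and every exponential call size (Theorem 3.3).
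2. **A stronger one-call guarantee.** We give a one-call decoder with an explicit, non-asymptotic bound that has no threshold term and no Shannon-entropy term (Theorem 3.6). If MTAD's draft is added to its call, it can match MTAD's block length with a block that is at least as likely (Corollary 3.7).
3. **A matching lower bound.** It applies to all decoders, including those with unlimited access to the auxiliary model (Theorem 4.1).
4. **The price of exact MTJD.** If the best block has probability $p^*$, then $R$ calls of width $(1/p^*)^{1/s_R(0)}$ recover it, where $s_R$ is defined in Section 3.1. The exponent is optimal (Corollary 4.2).

## 2 Preliminaries

### 2.1 Joint Decoding of LLMs

**Blocks and perplexity.** Fix a finite vocabulary $V$, a context and a maximum block length $K$. A *node* is a word $v$ of length less than $K$. The target and the auxiliary (draft) model have next-token distributions $p_v$ and $q_v$ after the context followed by $v$. For a block $y\in V^k$, define

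$$
c(y)=-\sum_{i=1}^k\log p_{y_{1:i-1}}(y_i),\qquad C_k=\min_{z\in V^k}c(z),\qquad \operatorname{loss}(y)=c(y)-C_k .
$$

We call $c(y)$ the *cost* of $y$. Its perplexity is $PPL(y)=e^{c(y)/k}$. Deterministic MTJD returns a block of loss zero.

**Closeness of the models.** Fix $U>0$ and put $\lambda=e^U$. For a distribution $q$, let

$$
\mathcal B(q)=\{\text{distributions }p:\ q(x)/\lambda\le p(x)\le\lambda q(x)\text{ for all }x\}.
$$

A pair of models is *admissible* if $p_v\in\mathcal B(q_v)$ at every node. This is the assumption $\|\log p-\log q\|_\infty\le U$ of Qin et al., with common zeros allowed. All pairs below are admissible.

### 2.2 Multi-Token Assisted Decoding

MTAD drafts $\gamma$ tokens by beam search on $q$. It keeps the longest prefix whose joint likelihood ratio $p/q$ exceeds a threshold $\tau$, and appends one token sampled from $p$. Theorem 3.5 of Qin et al. (2025) compares its output $x$ after $N$ iterations with the output $x^*$ of MTJD:

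$$
\lim_{N\to\infty}\frac{PPL(x)}{PPL(x^*)}\le\tau^{-1/\bar\gamma}\exp\left(\frac{(1-\epsilon\bar\gamma)H(p)+(1-\epsilon+\bar\gamma)U}{\bar\gamma}\right).\tag{1}
$$

Here $\bar\gamma$ is the mean block length, $H(p)$ is the target's entropy, and $\epsilon\le0$ is the relative error of the search in the draft model. The right side always exceeds $e^U$. Their multi-candidate variant MMTAD has the same bound when $\epsilon=0$.

**The quantity being bounded.** The proof of (1) gives both decoders the same law of contexts and block lengths. It therefore compares each emitted block with the best block of the same length at the same context. We make that comparison directly. If a run emits blocks $y^1,\dots,y^N$ of lengths $\gamma_1,\dots,\gamma_N$, its *perplexity ratio* is

$$
\Psi=\exp\Big(\frac1{\Gamma}\sum_{i=1}^N\operatorname{loss}(y^i)\Big),\qquad \Gamma=\sum_i\gamma_i,\qquad\bar\gamma=\Gamma/N.
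$$

Under the common-law convention, the limit of $\Psi$ is the left side of (1).

Some such convention is needed for (1). Let $p=q$ on $\{0,1\}$ give token $0$ probability $0.9$ until the first $1$ appears, and be uniform afterwards. MTJD has perplexity $1/0.9$. MTAD eventually samples a $1$, so its perplexity tends to $2$. The ratio of the two separate runs is $1.8$, whereas (1) with $U=\epsilon=0$, $\tau=1/2$ and $\bar\gamma=3$ is at most $4^{1/3}<1.6$. We return to separate runs at the end of Section 3.2.

## 3 Methodology

We first state the optimal ratio. We then give decoders that attain it with one call and with several calls. Longer proofs are in Appendix A.

### 3.1 The Optimal Perplexity Ratio

**Definition 3.1.** An *$(R,B)$-decoder* knows $U$ and has unrestricted access to $q$. It makes at most $R$ target calls. In each call it chooses at most $B$ nodes $v$ and receives the full distributions $p_v$. Its choices and output may depend on earlier answers and on private randomness.

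Our decoders query trees, which tree attention evaluates in one forward pass (Miao et al., 2023). The lower bound allows arbitrary sets of nodes.

Two quantities determine the answer. The first measures the loss on a token that has not been verified. Set

$$
(\alpha_1,g_1)=\Big(\log\frac{\lambda+1}{\lambda},\ 2U\Big),\qquad
(\alpha_2,g_2)=\Big(\log\frac{\lambda^2+\lambda}{\lambda^2+\lambda-1},\ \log\frac{\lambda^2+\lambda-1}{\lambda}\Big),
$$

and, for $\eta\ge0$,

$$
\sigma(\eta)=\max_{i\in\{1,2\}}\frac{g_i}{\alpha_i+\eta}.
$$

The second measures how much of the best block can be verified in $r$ calls.

**Definition 3.2.** A *test* consists of a distribution $q$ on any finite alphabet, a random $P\in\mathcal B(q)$ with finitely many values, and a random token $X$ with $P(X)>0$. The joint law of $(P,X)$ is otherwise arbitrary. The *profile* of the test is

$$
a=\mathbb E[-\log P(X)],\qquad u=H(X),\qquad m=H(X\mid P).
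$$

For $\eta\ge0$, let $s_0(\eta)=0$ and

$$
s_{r+1}(\eta)=\inf_{\text{tests with }u>0}\frac{a+\eta+s_r(\eta)(u-m)}{u}.\tag{2}
$$

Since $u\ge m$, the right side is nondecreasing in $s_r$. Uniform tests have $a=u=m$ arbitrarily large. Hence $0=s_0\le s_1\le s_2\le\dots\le1$.

With $[t]_+=\max(t,0)$, define

$$
\boxed{\,F_R(h,b)=\inf_{\eta\ge0}\ \sigma(\eta)\,\big[h+\eta-s_R(\eta)\,b\big]_+\,}\tag{3}
$$

Taking $\eta=0$ and $\eta\to\infty$ shows that $F_R(h,b)\le\min\{\sigma(0)h,\,2U\}$.

**Theorem 3.3.** *Fix $U,h,b>0$ and an integer $R\ge1$. Let*

$$
\mathcal M(K,V)=\inf_{(R,\,e^{bK})\text{-decoders}}\ \ \sup_{(p,q):\ C_K\le hK}\ \frac1K\,\mathbb E\operatorname{loss}(y),
$$

*where $y\in V^K$ is the decoder's output. Then*

$$
\sup_V\liminf_{K\to\infty}\mathcal M(K,V)=\sup_V\limsup_{K\to\infty}\mathcal M(K,V)=F_R(h,b).
$$

Thus $e^{F_R(h,b)}$ is the optimal ratio when MTJD has perplexity at most $e^h$. The block length must be prescribed in such a statement, since emitting one greedy token always has loss zero.

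### 3.2 Interval Assisted Decoding

A draft probability $t$ confines the target probability to an interval with endpoints

$$
\operatorname{lo}(t)=\max\{t/\lambda,\ 1-\lambda(1-t)\},\qquad
\operatorname{up}(t)=\min\{\lambda t,\ 1-(1-t)/\lambda\}.
$$

The function $\operatorname{up}$ changes slope at $\beta_1=1/(\lambda+1)$, and $\operatorname{lo}$ changes slope at $\beta_2=\lambda/(\lambda+1)$.

*Interval assisted decoding* (IAD) uses the upper endpoints to choose what to verify, and the lower endpoints to choose what to emit.

1. **Draft.** Run deterministic beam search of width $W$ to depth $K-1$. Score a word $v$ by $\prod_i\operatorname{up}(q_{v_{1:i-1}}(v_i))$.
2. **Verify.** Query the root and all intermediate beams in one call. This set $S$ has at most $KW$ nodes.
3. **Select.** Put $\underline p_v(x)=p_v(x)$ for $v\in S$, and $\underline p_v(x)=\operatorname{lo}(q_v(x))$ otherwise. For the desired length $k\le K$, return a block $y\in V^k$ maximizing $\underline p(y)=\prod_i\underline p_{y_{1:i-1}}(y_i)$.

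The length $k$ may be chosen after the call. Step 3 needs no further target evaluations.

The next lemma controls the loss on unverified tokens. The one after it evaluates $s_1$.

**Lemma 3.4.** *If $p\in\mathcal B(q)$, then $\operatorname{lo}(q(x))\le p(x)\le\operatorname{up}(q(x))$. Either endpoint is attained in $\mathcal B(q)$ by rescaling all other tokens by a common factor. Moreover, if $p(x)>0$ and $\eta\ge0$, then*

$$
\log\frac{p(x)}{\operatorname{lo}(q(x))}\le\sigma(\eta)\big(\eta-\log p(x)\big).
$$

**Lemma 3.5.** *For $\theta\ge1$, let $Z(\theta)=\sup_q\sum_x\operatorname{up}(q(x))^\theta$, where $q$ ranges over distributions on finite alphabets. Then*

$$
Z(\theta)=\max\Big\{1,\ \ \lfloor\lambda\rfloor\beta_2^\theta+\big(1-\lfloor\lambda\rfloor\beta_1/\lambda\big)^\theta,\ \ \big(\lfloor\lambda\rfloor+1+(\lambda-\lfloor\lambda\rfloor)^\theta\big)\beta_2^\theta\Big\},
$$

$$
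s_1(\eta)=\max\{w\in(0,1]:\ w\log Z(1/w)\le\eta\}>0.
$$

*For integer $\lambda$, this reduces to $s_1(\eta)=\min\{1,(\eta+\alpha_1)/\log(\lambda+1)\}$.*

**Theorem 3.6.** *At every context, for all $W\ge1$ and $k\le K$, the block returned by IAD satisfies*

$$
\operatorname{loss}(y)\le k\,F_1\Big(\frac{C_k}{k},\frac{\log W}{k}\Big).
$$

*If $C_k<s_1(0)\log W$, then every proper prefix of every optimal block lies in $S$.*

In the second case it suffices to return the best fully verified block, with no search beyond the beam. In general, Step 3 is an optimization in the draft model, like the one assumed in (1). If it minimizes $-\log\underline p$ only within a factor $1+|\epsilon|$, the same proof gives $c(y)\le(1+|\epsilon|)(C_k+kF_1)$.

**Corollary 3.7.** *Run IAD for $N$ iterations with any rule for choosing block lengths. Let $\gamma_ih_i$ be the optimal cost at iteration $i$, and let $PPL^*=\exp(\Gamma^{-1}\sum_i\gamma_ih_i)$.*

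*(a) Every run satisfies*

$$
\Psi\le\exp\Big(\frac1\Gamma\sum_i\gamma_iF_1\big(h_i,\tfrac{\log W}{\gamma_i}\big)\Big)\le\min\big\{e^{2U},\ (PPL^*)^{\sigma(0)}\big\}.
$$

*(b) If each optimal block has probability at least $W^{-s_1(0)}$, then $\Psi=1$, and the text is an output of exact MTJD with these block lengths.*

*(c) Let $K=\gamma+1$, add MTAD's draft nodes to the call, and use MTAD's block length. Then (a) and (b) still hold, and each block is at least as likely as every block MTAD could emit from that context and draft. If each accepted prefix is optimal under $q$ for its length (exact draft search), then also*

$$
\Psi\le\tau^{-1/\bar\gamma}\exp\Big(\frac{\bar H+(\bar\gamma-1)U}{\bar\gamma}\Big),
$$

*where $\bar H$ is the mean entropy of the target after the accepted prefixes.*

*Proof.* Summing Theorem 3.6 gives (a), and taking $\eta=0$ gives (b).

For (c), Lemma A.1 shows that the bound survives when $S$ is enlarged. Every block of MTAD is now fully verified, so $\underline p=p$ on it. Since $p\ge\underline p$ everywhere, the selected block is at least as likely.

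Let $v$ be the accepted prefix, of length $k-1$, and let $z$ be optimal in $V^k$. Then

$$
c(v)\le\log\tfrac1\tau-\log q(v)\le\log\tfrac1\tau-\log q(z_{1:k-1})\le\log\tfrac1\tau+C_k+(k-1)U.
$$

The most likely token after $v$ costs at most $H(p_v)$. Summing over iterations finishes the proof. ∎

The variant in (c) therefore satisfies a slightly stronger form of (1) at $\epsilon=0$, together with the bounds (a) and (b). For example, take $U=\log2$ and blocks of four tokens whose optimal perplexity is at most $1.2$. Then $s_1(0)=\log1.5/\log3>0.369$, so $4\log1.2<s_1(0)\log8$. A beam of width $8$ gives ratio exactly $1$, while the right side of (1) exceeds $2$.

**Separate runs.** Our bounds compare complete texts, with no convention on contexts, in three cases.

- Under Corollary 3.7(b), the run is itself a run of MTJD.
- If $K$ is the length of the whole response, Theorem 3.6 compares the output with the most likely response, and hence with every run of MTJD.
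- Suppose that, for each $k\le K$, the values of $C_k$ at contexts of equal length differ by at most $\Delta$. Cut any competing text $x'$ of length $\Gamma$ at our block boundaries. Its $i$-th piece costs at least $\gamma_ih_i-\Delta$, so $PPL(x)/PPL(x')\le\Psi e^{\Delta/\bar\gamma}$.

### 3.3 Multi-Call Verification

With several calls, earlier answers show where later calls should be spent. The decoder ranks nodes by an auxiliary probability. At an unverified node it uses a distribution $\nu$ that depends only on the draft. At a verified node it uses a distribution $\mu$ that may also depend on the target. The next lemma supplies both.

**Lemma 3.8.** *Fix $\eta\ge0$ and $j\ge0$, and let $s=s_j(\eta)$ and $w=s_{j+1}(\eta)-s_j(\eta)$. For each $q$ there is a distribution $\nu=\nu_j[q]$ with the following property. For each $p\in\mathcal B(q)$ there is a distribution $\mu=\mu_j[q,p]$ such that*

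$$
p(x)\le e^\eta\,\nu(x)^w\mu(x)^s\qquad\text{for all }x\in\operatorname{supp}q .
$$

*Both $\nu$ and $\mu$ are positive on $\operatorname{supp}q$.*

*Multi-call IAD* takes $\eta$ as a parameter. Before call $r\in\{1,\dots,R\}$, it forms an autoregressive distribution $\pi_r$ whose next-token law at node $v$ is

$$
\begin{cases}\mu_{R-j}[q_v,p_v]&\text{if $v$ was queried in call }j<r,\\ \nu_{R-r}[q_v]&\text{if $v$ has not been queried.}\end{cases}\tag{4}
$$

It queries all new nodes with $\pi_r(v)\ge1/W$. There are at most $W$ of them at each depth, and the set of all queried nodes stays closed under prefixes. After $R$ calls, it selects a block as in Step 3.

**Theorem 3.9.** *Multi-call IAD is an $(R,KW)$-decoder. At every context and for every $k\le K$,*

$$
\operatorname{loss}(y)\le\sigma(\eta)\big[C_k+\eta k-s_R(\eta)\log W\big]_+ .
$$

## 4 Call Efficiency Analysis

We now show that no decoder makes better worst-case use of its target calls.

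**Theorem 4.1.** *Fix $U,h>0$, $b\ge0$, $R\ge1$ and $0<f<F_R(h,b)$. There are a finite vocabulary and a $\delta>0$ with the following property. For all large $K$, there are a draft $q$ and a random target $p$, always admissible and with $C_K\le hK$, on which every $(R,e^{(b+\delta)K})$-decoder that outputs $y\in V^K$ satisfies*

$$
\Pr[\operatorname{loss}(y)\ge fK]\ge1-Re^{-\delta K}-2^{-\sqrt K}.
$$

The target hides its best block behind $R$ stages, and with high probability each call passes at most one of them. In a stage built from a test, the best block pays $a$ per token. The number of continuations that look plausible under the draft grows at rate $u$. The number that remain plausible after verification grows at rate $m$. After the last stage comes a tail that is unusually likely on one branch only.

If $h\ge\alpha_1$, then $F_R(h,0)=2U$. So at a prescribed block length, a fixed number of calls of subexponential size cannot guarantee a ratio below $e^{2U}$. This is consistent with (1), because MTAD may shorten its blocks on such instances.

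**Corollary 4.2.** *Fix $U>0$ and $R\ge1$.*

*(a) If the best block has probability at least $e^{-hK}$, then $R$ calls of at most $K\lceil e^{hK/s_R(0)}\rceil$ nodes suffice to find an optimal block.*

*(b) For every $0<t<1/s_R(0)$ there is an $h>0$ with $F_R(h,th)>0$. For this $h$, calls of $e^{thK}$ nodes leave the worst-case ratio bounded away from $1$.*

*(c) The exponents $1/s_R(0)$ decrease strictly to $1$, and $0<1-s_R(0)\le(1-s_1(0))^R$.*

For $U=\log2$, the optimal one-call exponent is $\log3/\log1.5\approx2.71$.

## 5 Related Work

**Search for likely sequences.** Stahlberg and Byrne (2019) find modes of translation models by exact search. De la Higuera and Oncina (2013) find the most probable string of a probabilistic automaton in time polynomial in its inverse probability. We use the counting principle behind such bounds: few prefixes of a given length can be likely. Exploring by upper bounds and deciding by lower bounds comes from optimistic planning (Hren and Munos, 2008). Bounding a rank by a power sum is standard in guessing (Arikan, 1996). The minimax distribution in Lemma 3.8 is in the spirit of Sundaresan's (2007) guessing under source uncertainty.

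**Speculative decoding.** The closest result is the bound (1) of Qin et al. (2025). Verifying all intermediate beams is the idea of their MMTAD. Qin et al. (2024) reproduce the distribution of beam sampling. Feng et al. (2026) relax greedy verification while limiting a sum of single-token regrets.

Chaudhari (2026) certifies the most likely items of a generative recommender from a draft tree. Under limits on calls and nodes, that method announces a worst-case approximation factor computed from the first call and the item catalog. It assumes no closeness between draft and target, whereas we ask how much that closeness is worth.

Pan (2026) shows that a tree of the $B$ most likely draft prefixes accepts about $\log B$ divided by the draft's cross-entropy in lossless sampling. That analysis also follows a path until it leaves the draft tree, and it considers targets drawn independently at each prefix. Its objective is the accepted length of a sample rather than the likelihood gap to the best block. To our knowledge, the recursion (2), the formula (3) and the matching lower bound are new.

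## 6 Conclusion

We determined the optimal perplexity ratio for joint decoding with a $U$-close auxiliary model, and the optimal width exponent for exact decoding in any fixed number of calls.

The results count target evaluations, and we report no experiments. The decoders need a known bound $U$. Selection outside the exact regime needs a search in the draft model, and the multi-call weights are defined variationally. The lower bound is asymptotic in the block length and uses a sufficiently large fixed vocabulary. The optimal ratio for a given small vocabulary remains open.

## A Proof

We use Gibbs' variational formula. For a positive function $\phi$ on a finite set and $s>0$,

$$
\max_{\text{law of }X}\big\{sH(X)+\mathbb E\log\phi(X)\big\}=s\log\sum_x\phi(x)^{1/s}=\log\|\phi\|_{1/s}.\tag{5}
$$

For $s=0$, the maximum is $\log\|\phi\|_\infty$.

### A.1 Proof of Lemma 3.4

Put $t=q(x)$. Applying the closeness assumption to $\{x\}$ and to its complement gives the interval. We have

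$$
t/\lambda\le\operatorname{lo}(t)\le t\le\operatorname{up}(t)\le\lambda t,\qquad 1-\operatorname{up}(t)=\operatorname{lo}(1-t),\qquad 1-\operatorname{lo}(t)=\operatorname{up}(1-t).
$$

So moving $x$ to either endpoint rescales the other tokens by a factor in $[1/\lambda,\lambda]$. This proves attainment.

In the last claim, the left side increases with $p(x)$ and the right side decreases. We may therefore take $p(x)=\operatorname{up}(t)$. Write $\alpha=-\log\operatorname{up}(t)$ and $g=\log(\operatorname{up}(t)/\operatorname{lo}(t))$. We must show that $g\le\sigma(\eta)(\alpha+\eta)$.

At $t=\beta_1,\beta_2,1$, the pair $(\alpha,g)$ equals $(\alpha_1,g_1)$, $(\alpha_2,g_2)$ and $(0,0)$. The inequality holds at these points by the definition of $\sigma$. For $0<t\le\beta_1$, it holds because $g=g_1$ and $\alpha\ge\alpha_1$.

On $[\beta_1,\beta_2]$ and $[\beta_2,1]$ we have $\operatorname{lo}=A\operatorname{up}-A'$, with $(A,A')=(1,1-1/\lambda)$ and $(\lambda^2,\lambda^2-1)$ respectively. Thus $g=-\log(A-A'e^\alpha)$ is convex in $\alpha$ on each interval, and the inequality follows from its endpoints. ∎

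### A.2 Proof of Lemma 3.5

The function $\operatorname{up}^\theta$ is convex on $[0,\beta_1]$ and on $[\beta_1,1]$. Fix an alphabet, and fix which of these intervals contains each coordinate of $q$. The sum is convex on the resulting polytope, so it is maximized at a vertex. At a vertex, all but at most one coordinate lie in $\{0,\beta_1,1\}$. Since $\operatorname{up}(\beta_1)=\beta_2$,

$$
Z(\theta)=\max_{0\le j\le\lfloor\lambda\rfloor+1}\big\{j\beta_2^\theta+\operatorname{up}(1-j\beta_1)^\theta\big\}.
$$

For $j\le\lfloor\lambda\rfloor$, the expression equals $j\beta_2^\theta+(1-j\beta_1/\lambda)^\theta$. This is convex in $j$, so only $j=0$ and $j=\lfloor\lambda\rfloor$ matter. For $j=\lfloor\lambda\rfloor+1$, we have $\operatorname{up}(1-j\beta_1)=(\lambda-\lfloor\lambda\rfloor)\beta_2$. This proves the formula for $Z$.

Let $w\in(0,1]$. By (2), $w\le s_1(\eta)$ if and only if $wu-a\le\eta$ for every test. For fixed $q$ and a fixed law of $X$, the least possible $a$ is $\mathbb E[-\log\operatorname{up}(q(X))]$. By Lemma 3.4, it is attained by making $P$ a function of $X$. Formula (5) now gives

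$$
\sup_{\text{tests}}(wu-a)=w\log Z(1/w).
$$

This proves the formula for $s_1$. It is positive because $Z(\theta)=1$ for large $\theta$. For integer $\lambda$, $Z(\theta)=\max\{1,(\lambda+1)\beta_2^\theta\}$, which gives the last claim. ∎

### A.3 Proof of Theorem 3.6

We first isolate the selection step.

**Lemma A.1.** *Let $S$ be a prefix-closed set of nodes, and let $z\in V^k$ be optimal. Let $\ell$ be the number of words among $z_{1:0},\dots,z_{1:k-1}$ that lie in $S$. Suppose that $\ell=k$ or $c(z_{1:\ell})+\eta\ell\ge T$. Then Step 3, applied to any queried set containing $S$, returns a block $y$ with*

$$
\operatorname{loss}(y)\le\sigma(\eta)[C_k+\eta k-T]_+.
$$

*Proof.* We have $p(y)\ge\underline p(y)\ge\underline p(z)$. The first $\ell$ factors of $\underline p(z)$ are exact, and the others are at least the corresponding lower endpoints. By Lemma 3.4,

$$
\operatorname{loss}(y)\le\log\frac{p(z)}{\underline p(z)}\le\sigma(\eta)\big(C_k-c(z_{1:\ell})+\eta(k-\ell)\big).
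$$

The right side is zero if $\ell=k$, and at most $\sigma(\eta)(C_k+\eta k-T)$ otherwise. ∎

Now fix $\eta\ge0$ and put $w=s_1(\eta)$. By Lemma 3.5, $\sum_x\operatorname{up}(q_v(x))^{1/w}\le e^{\eta/w}$ at every node. By induction on $\ell$,

$$
\sum_{v\in V^\ell}\operatorname{score}(v)^{1/w}\le e^{\eta\ell/w}.
$$

Take $z$ and $\ell$ as in Lemma A.1, and suppose $\ell<k$. Then $z_{1:\ell}$ was a candidate in the beam search and was dropped. So $W$ words of length $\ell$ have score at least $\operatorname{score}(z_{1:\ell})\ge p(z_{1:\ell})$. Hence $W\,p(z_{1:\ell})^{1/w}\le e^{\eta\ell/w}$, that is,

$$
c(z_{1:\ell})+\eta\ell\ge s_1(\eta)\log W.\tag{6}
$$

Apply Lemma A.1 with $T=s_1(\eta)\log W$. The decoder does not depend on $\eta$, so we may take the infimum over $\eta$.

Finally, if $C_k<s_1(0)\log W$, then (6) is impossible at $\eta=0$, so $\ell=k$. ∎

### A.4 Proof of Lemma 3.8

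Restrict the alphabet to $\operatorname{supp}q$, where every member of $\mathcal B(q)$ is positive. If $w=0$, take $\nu=q$ and $\mu=p$, which works because $s\le1$. Assume now that $w>0$.

By (2), every test satisfies

$$
wu+sm-a\le\eta.\tag{7}
$$

This includes tests with $u=0$, since they have $m=0$.

The set $\mathcal B(q)$ is a polytope. Let $\rho$ range over joint laws of $(P,X)$ in which $P$ is a vertex of it. Let $\nu$ range over positive distributions. Define

$$
\Phi(\rho,\nu)=w\,\mathbb E_\rho[-\log\nu(X)]+sH_\rho(X\mid P)+\mathbb E_\rho\log P(X).
$$

This function is continuous, concave in $\rho$ and convex in $\nu$. Both domains are convex, and that of $\rho$ is compact. Under these conditions, Sion's (1958) minimax theorem allows the two optimizations to be exchanged. With (7), this gives

$$
\inf_\nu\max_\rho\Phi=\max_\rho\inf_\nu\Phi=\max_\rho\,(wu+sm-a)\le\eta .
$$

Concentrate $\rho$ on one vertex and apply (5). For each $\delta>0$, we obtain a single $\nu$ such that $\|p/\nu^w\|_{1/s}\le e^{\eta+\delta}$ at every vertex $p$. These inequalities keep $\nu$ bounded away from zero as $\delta\to0$. A limit point $\nu$ is therefore positive and satisfies

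$$
\|p/\nu^w\|_{1/s}\le e^\eta
$$

at every vertex. Since $s\le1$, the left side is convex in $p$, so the bound holds on all of $\mathcal B(q)$.

If $s=0$, take $\mu=p$. Otherwise take $\mu$ proportional to $(p/\nu^w)^{1/s}$. Then $p(x)=\|p/\nu^w\|_{1/s}\,\nu(x)^w\mu(x)^s$, as required. ∎

### A.5 Proof of Theorem 3.9

Write $s_j=s_j(\eta)$ and $w_r=s_{R-r+1}-s_{R-r}\ge0$. Then $\sum_{j>r}w_j=s_{R-r}$ and $\sum_rw_r=s_R$.

Let $z\in V^k$ be optimal. Let $\ell_r$ be the number of its proper prefixes queried in the first $r$ calls, with $\ell_0=0$. If $\ell_R=k$, the loss is zero by Lemma A.1. Suppose that $\ell_R<k$.

The node $z_{1:i-1}$ is queried in call $r$ exactly when $\ell_{r-1}<i\le\ell_r$. Over these $i$, let $J_r$ be the sum of $-\log\nu_{R-r}(z_i)$ and $M_r$ the sum of $-\log\mu_{R-r}(z_i)$, with both distributions taken at $z_{1:i-1}$.

The node $z_{1:\ell_r}$ is still unqueried after call $r$, so $\pi_r(z_{1:\ell_r})<1/W$. By (4), this says that

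$$
J_r+\sum_{j<r}M_j>\log W\qquad(1\le r\le R).
$$

Multiply by $w_r$, sum over $r$, and apply Lemma 3.8 to each token:

$$
s_R\log W\le\sum_{r=1}^R\big(w_rJ_r+s_{R-r}M_r\big)\le c(z_{1:\ell_R})+\eta\ell_R .
$$

Lemma A.1 with $T=s_R\log W$ completes the proof. ∎

### A.6 Proof of Theorem 4.1

We obtain the parameters of a hard instance by convex duality. We then build the instance and show that its one good branch is not found.

**Step 1: the parameters.** A *plan* assigns to each stage $r\in\{1,\dots,R\}$ a finite list of tests with nonnegative weights. It also specifies two tail lengths $t_1,t_2\ge0$. Let $(\ell_r,a_r,u_r,m_r)$ be the weighted sum of the vectors $(1,a,u,m)$ in stage $r$, and set

$$
\hat\ell=\sum_r\ell_r+t_1+t_2,\qquad \hat a=\sum_ra_r+\sum_it_i\alpha_i,\qquad e_r=u_r+\sum_{j<r}m_j,\qquad \hat g=\sum_it_ig_i .
$$

**Lemma A.2.** *If $0<f<F_R(h,b)$, then some plan satisfies*

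$$
\hat\ell<1,\qquad\hat a<h,\qquad e_r>b\quad(1\le r\le R),\qquad\hat g>f.\tag{8}
$$

*Proof.* The vectors $(\hat\ell,\hat a,e_1,\dots,e_R,\hat g)$ of plans form a convex cone. Suppose it misses the open convex set defined by (8). Then a nonzero linear functional

$$
\zeta\hat g+\sum_r\xi_re_r-\eta\hat\ell-\kappa\hat a
$$

is nonpositive on the cone and nonnegative on the open set. Nonnegativity on the open set forces $\zeta,\xi_r,\eta,\kappa\ge0$ and

$$
\zeta f+b\sum_r\xi_r\ge\eta+\kappa h.\tag{9}
$$

Now evaluate the functional on plans with a single nonzero component. For $i=1,2$, every $r$ and every test, we get

$$
\zeta g_i\le\eta+\kappa\alpha_i,\qquad \xi_ru+m\sum_{j>r}\xi_j\le\eta+\kappa a.\tag{10}
$$

Suppose $\kappa=0$. Uniform tests on large alphabets force every $\xi_r$ to vanish. Then (9) and (10) give $2U\zeta\le\eta\le\zeta f$. Since $f<2U$, all coefficients vanish, a contradiction. So we may normalize to $\kappa=1$.

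The first part of (10) gives $\zeta\le1/\sigma(\eta)$. Put $Y_j=\sum_{r>R-j}\xi_r$. The second part gives

$$
Y_{j+1}u\le a+\eta+Y_j(u-m)
$$

for every test. Since $Y_0=0$ and $u\ge m$, induction using (2) yields $Y_j\le s_j(\eta)$. By (9),

$$
f/\sigma(\eta)\ge\zeta f\ge h+\eta-s_R(\eta)b .
$$

As $f>0$, this implies $f\ge F_R(h,b)$, a contradiction. ∎

Fix a plan satisfying (8). The inequalities are strict, so we may perturb the joint probabilities in its tests to rational numbers. We may further assume that each test satisfies

$$
\mathbb E[-\log q(X)]\ge a.\tag{11}
$$

Indeed, if (11) fails, replace $P$ by the constant $q$. This lowers $a$, preserves $u$ and does not lower $m$, so (8) is preserved.

**Step 2: segments.** We use the method of types (Csiszár and Körner, 2011). Let $n$ be a common multiple of the denominators of all the joint probabilities. For a given test:

- A *label* is a sequence $(P_1,\dots,P_n)$ whose empirical law is that of $P$.
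- A word $(x_1,\dots,x_n)$ is *valid* if its empirical law is that of $X$.
- A word *fits* a label if the pairs $(P_j,x_j)$ have the empirical law of $(P,X)$. Such a word is valid.

Let $D$ be the number of valid words and $d$ the number that fit a given label. By permutation symmetry, $d$ does not depend on the label, and each valid word fits a uniformly random label with probability $d/D$.

Stirling's formula gives $n^{-1}\log D\to u$ and $n^{-1}\log d\to m$. Fix $n$ so large that (8) holds with these quantities in place of $u$ and $m$.

Choose a vocabulary $V$ that contains the alphabets of all tests in the plan. Require also that $|V|\ge\lambda(\lambda+1)$ and that $\log|V|\ge a$ for each test. Fix a token $\star\in V$. Neither $n$ nor $V$ depends on $K$.

**Step 3: the models.** Divide the $K$ positions, in order, as follows.

1. Stages $1,\dots,R$. A test of weight $\omega$ contributes $\lfloor\omega K/n\rfloor$ segments of length $n$ to its stage.
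2. A *key* of $\lceil\sqrt K\rceil$ positions.
3. A *tail*, with $\lfloor t_iK\rfloor$ positions of kind $i$ for $i=1,2$.
4. Padding, which fills the rest.

These parts fit for large $K$ because $\hat\ell<1$.

*The draft.* Within a segment, the draft uses the test's distribution $q$ if all earlier segments are valid. Otherwise it is uniform on $V$. It is uniform on the key. At a tail position of kind $i$, it gives $\star$ probability $\beta_i$ and spreads the rest evenly. On the padding it emits $\star$ with probability one.

*The null target $p^\circ$.* Give each word that ends where a segment begins an independent uniform label for that segment. Call a word that ends at a segment boundary *live* if each of its segments fits the label at that segment's start. The empty word is live.

In the segment after a live word with label $(P_1,\dots,P_n)$, the null target uses $P_j$ at the $j$-th position. At a tail position of kind $i$, it gives $\star$ probability $\operatorname{lo}(\beta_i)$ and spreads the rest evenly. Everywhere else it equals the draft.

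*The target $p$.* Choose a uniformly random live word at the end of stage $R$, and append a uniformly random key. Call the result $v^*$. The target $p$ equals $p^\circ$, except that in the tail after $v^*$ it uses $\operatorname{up}(\beta_i)$ in place of $\operatorname{lo}(\beta_i)$.

All segments of a live word are valid, so $P_j$ is only used where the draft is the test's $q$. Together with Lemma 3.4, this shows that both targets are admissible.

**Step 4: only extensions of $v^*$ have small loss.** Let $A$ be the sum of $na$ over all segments, plus $\lceil\sqrt K\rceil\log|V|$. The block $v^*\star\cdots\star$ costs

$$
A+\sum_i\lfloor t_iK\rfloor\alpha_i\le\hat aK+O(\sqrt K).\tag{12}
$$

Hence $C_K\le hK$ for large $K$.

Consider a block $y$ that does not extend $v^*$. Leave aside its first non-fitting segment and its first invalid segment, if they exist. Every other segment is of one of three kinds.

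- It starts at a live word and fits the label. It then costs exactly $na$.
- It starts at a word that is not live, and it and all earlier segments are valid. It then costs at least $na$, by (11).
- It comes after an invalid segment. It then costs $n\log|V|\ge na$.

In the tail of $y$, the token $\star$ is a most likely token, because $\operatorname{lo}(\beta_i)\ge1/|V|$. So each position of kind $i$ costs at least $-\log\operatorname{lo}(\beta_i)=\alpha_i+g_i$. Therefore

$$
c(y)\ge A-O(1)+\sum_i\lfloor t_iK\rfloor(\alpha_i+g_i).
$$

Comparing with (12) gives $\operatorname{loss}(y)\ge\hat gK-O(1)\ge fK$ for large $K$.

**Step 5: the decoder does not find $v^*$.** Let $d_r$ and $D_r$ be the products of $d$ and $D$ over the segments of stage $r$. Let $L_r$ be the set of live words at the end of stage $r$, with $L_0$ containing only the empty word. Each word of $L_{r-1}$ has exactly $d_r$ extensions in $L_r$, so $|L_r|=d_1\cdots d_r$. By (8) and the choice of $n$, there is a $\delta>0$ such that, for large $K$,

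$$
|L_{r-1}|\,D_r\ge e^{(b+2\delta)K}\qquad(1\le r\le R).\tag{13}
$$

Put $B=e^{(b+\delta)K}$. Fix the decoder's randomness and run it on $p^\circ$. A query *touches* each of its prefixes, including itself. Let $\varphi_r$ be the fraction of $L_r$ touched in the first $r$ calls, so that $\varphi_0=0$. We claim that

$$
\mathbb E\varphi_r\le\mathbb E\varphi_{r-1}+\frac{B}{|L_{r-1}|\,D_r}.\tag{14}
$$

Call a word of $L_{r-1}$ *fresh* if it is untouched after $r-1$ calls. The extensions of the non-fresh words form a fraction $\varphi_{r-1}$ of $L_r$. Any other word counted by $\varphi_r$ extends a fresh word, and so is first touched in call $r$.

Condition on the labels of stages $1,\dots,r-1$ and on the answers to the first $r-1$ calls. This determines the fresh words and the queries of call $r$. The answer at a node depends only on labels at its prefixes. Hence the labels at a fresh word and at all its extensions are still independent and uniform.

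Each query of call $r$ has at most one prefix that ends at the end of stage $r$. If this prefix extends a fresh word, it is live with conditional probability at most $d_r/D_r$. So the expected number of touched words in $L_r$ that extend fresh words is at most $Bd_r/D_r$. Dividing by $|L_r|=|L_{r-1}|d_r$ proves (14).

By (13) and (14), $\mathbb E\varphi_R\le Re^{-\delta K}$.

Given all labels, the run on $p^\circ$ is determined, and $v^*$ is a uniform member of $L_R$ followed by a uniform key. The run therefore touches $v^*$ with probability at most $\mathbb E\varphi_R$. Its output extends $v^*$ with probability at most $|V|^{-\lceil\sqrt K\rceil}\le2^{-\sqrt K}$.

The targets $p$ and $p^\circ$ differ only at nodes that have $v^*$ as a prefix. If neither event occurs, the run on $p$ is identical to the run on $p^\circ$, and Step 4 gives loss at least $fK$. Averaging over the decoder's randomness proves the theorem. ∎

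The zero probabilities in this construction are inessential. Mix every next-token distribution with the uniform one, at weight $1/K$. This preserves admissibility and Step 5, and it changes the estimates in Step 4 by $O(1)$.

### A.7 Proof of Theorem 3.3

Fix $V$ and $\eta$. Apply Theorem 3.9 with $k=K$ and $W=\lfloor e^{bK}/K\rfloor$. Since $K^{-1}\log W\to b$,

$$
\limsup_{K\to\infty}\mathcal M(K,V)\le\sigma(\eta)[h+\eta-s_R(\eta)b]_+.
$$

Taking the infimum over $\eta$ gives the upper bound.

Loss is nonnegative, so the lower bound is immediate if $F_R(h,b)=0$. Otherwise, for each $0<f<F_R(h,b)$, Theorem 4.1 supplies a vocabulary with $\liminf_K\mathcal M(K,V)\ge f$. ∎

### A.8 Proof of Corollary 4.2

(a) Apply Theorem 3.9 with $\eta=0$ and $W=\lceil e^{hK/s_R(0)}\rceil$.

(b) By induction on (2), $s_R$ is an infimum of affine functions of $\eta$, so it is upper semicontinuous. Hence there are $\eta_0>0$ and $t'<1$ such that $t\,s_R(\eta)\le t'$ for $\eta\le\eta_0$. Take $h=\eta_0/t$. Using $s_R\le1$, we get

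$$
h+\eta-s_R(\eta)\,th\ge\begin{cases}(1-t')h+\eta,&\eta\le\eta_0,\\ h+\eta-\eta_0,&\eta>\eta_0.\end{cases}
$$

Since $\sigma(\eta)\ge2U/(\alpha_1+\eta)$, the infimum in (3) is positive. Theorem 4.1 now applies.

(c) Write $s_r=s_r(0)$. Every test has $a\ge m$, because cross-entropy is at least entropy. It also has $a\ge s_1u$, by (2). Hence

$$
a+s_r(u-m)\ge(1-s_r)a+s_ru\ge\big((1-s_r)s_1+s_r\big)u,
$$

which gives $1-s_{r+1}\le(1-s_1)(1-s_r)$.

Next, let $q$ be uniform on two tokens, let $P$ be uniform on two distinct members of $\mathcal B(q)$, and draw $X$ from $P$. This test has $a=m<u$, so $s_r<1$ implies $s_{r+1}<1$. Since $s_1>0$, all claims in (c) follow. ∎

## B Pseudocode of IAD

**Algorithm 1: one iteration.** The inputs are the context, the two models, $U$, $K$, $W$ and $R$, and also $\eta$ if $R\ge2$.

1. If $R=1$, run width-$W$ beam search to depth $K-1$ with token scores $\operatorname{up}(q_v(x))$. Query the root and every intermediate beam.
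2. If $R\ge2$, repeat for $r=1,\dots,R$: form $\pi_r$ by (4), enumerate from the root all nodes with $\pi_r(v)\ge1/W$, and query the new ones.
3. Set $\underline p_v(x)=p_v(x)$ at queried nodes, and $\underline p_v(x)=\operatorname{lo}(q_v(x))$ elsewhere.
4. Choose a length $k\le K$ and return a maximizer of $\underline p$ over $V^k$.
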